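# Sample Splitting for Time Series Diagnostics with Arbitrary Noise and a Growing Number of Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

The residuals of a fitted time series model share one parameter estimate, which changes the limit laws of their autocorrelation function (ACF) and auto-distance correlation function (ADCF). Davis and Fernandes showed that the limits for iid noise return if the parameter is estimated from half of the data and residuals are computed from all of it. Their result requires a covariance identity between the estimator and the statistic. For the ADCF of a least squares autoregression, this identity forces the noise to be Gaussian.

We show that the identity need not be assumed. One doubly regularized Newton step on the estimation half gives residuals whose ACF and ADCF have the iid limits at all lags. The noise may be skewed, discrete or singular, and the derivative of the statistic may have any rank. For autoregressions the method allows $o(\sqrt n)$ parameters and a starting estimate that converges slightly faster than $n^{-1/4}$. The resulting tests are valid uniformly over noise laws restricted only by moment bounds. The method also removes the corresponding condition from a recent generalized spectral test for martingale difference errors.

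## 1 Introduction

A time series model is usually checked by looking for serial dependence in its residuals. Estimation makes this check harder to calibrate. Box and Pierce (1970) found its effect on the ACF. Davis et al. (2018) and Wan and Davis (2022) did so for the ADCF, and Li, Xu and Zhou (2026) for a related kernel statistic.

Davis and Fernandes (2025), cited below as DF, adapted the half-sample device of Durbin (1973) to this problem. They fit the model to the first $f_n$ observations and evaluate the last $l_n$ residuals. Their Theorems 1–3 give the limits of the ACF, the ACF of squares and the ADCF. Their Corollaries 1–3 show that $f_n=n/2$, $l_n=n$ recovers the limits for the true noise, which we call the *oracle* limits. Each corollary assumes an *alignment* identity between the statistic and the influence function of the estimator. For the ADCF of ARMA and GARCH residuals, DF obtain this identity only with Gaussian noise. The number of parameters is fixed throughout.

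Two recent papers extend this work. Tao, Jiang and Shao (2026) treat a generalized spectral statistic with martingale difference errors, again assuming alignment. Closest to our result is Corollary 2 of Jasiak and Manafi Neyazi (2026), which shows that the generalized covariance estimator is aligned with its own statistic for any noise law. That result concerns finitely many lags and transformations, an invertible covariance matrix, a Jacobian of full column rank and a fixed dimension. It does not cover the ADCF, which involves a continuum of transformations whose covariance operator has no bounded inverse.

We keep the splits and the statistics, and modify the estimate by one explicit step. This gives the following results.

1. The conclusions of Corollaries 1–3 of DF hold without alignment and without an asymptotically linear starting estimate. One estimate serves all three statistics at all lags, and the noise needs no density (Theorem 2).
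2. In models that are linear in the parameter, the dimension may be any $p=o(\sqrt n)$ and the noise law may change with $n$ (Theorem 3). This includes autoregressions of infinite order.
3. With our estimate, the alignment condition of Tao, Jiang and Shao is not needed either (Theorem 4).

The step combines the regularized moment weighting of Hansen (1982) and Carrasco and Florens (2000) with the damping of Marquardt (1963). The efficiency theory of Carrasco and Florens places the derivative of the moments in the reproducing kernel space of their covariance. That can fail here. We replace it by Lemma 1, which gives approximate alignment for every covariance and every derivative, with a bound free of the dimension. The lemma rests on monotonicity of the parallel sum of Anderson and Duffin (1969).

Martingale transforms and projections (Khmaladze, 1981; Escanciano, 2024) also remove estimation effects, but they alter the statistic. The rate $n^{-1/4}$ is familiar from orthogonal estimating equations (Chernozhukov et al., 2018).

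Section 2 explains the obstruction in an autoregression and states the general theorem. Section 3 applies it to the ACF and ADCF. Section 4 treats critical values and power. The proofs are in the Appendix.

## 2 Asymptotics for Residual Statistics

Let $I_f=\{1,\dots,f_n\}$ and $I_l=\{n-l_n+1,\dots,n\}$, where $f_n/n$ and $l_n/n$ have positive limits. Following DF, put
$$k_{ra}=\lim l_n/f_n,\qquad k_{ov}=\lim |I_f\cap I_l|/f_n .$$
The *half split* $f_n=\lfloor n/2\rfloor$, $l_n=n$ has $k_{ra}=2k_{ov}$.

### 2.1 Autoregressive model

Let $X_j=\beta_0X_{j-1}+Z_j$ with $|\beta_0|<1$. The noise is iid with mean zero, variance $\sigma^2>0$ and characteristic function $\varphi$. Suppose $\beta_0$ is estimated by least squares on $I_f$. By Theorem 3 and Example 1 of DF, the limit process behind the lag one ADCF has the oracle covariance plus
$$(1-\beta_0^2)\big[k_{ra}-k_{ov}\{\tau(t_1)+\overline{\tau(t_2)}\}\big]\,\nu(s_1,t_1)\overline{\nu(s_2,t_2)},$$
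where $\nu(s,t)=-t\varphi(t)\varphi'(s)$ and $\tau(t)=-\varphi'(t)/\{\sigma^2t\varphi(t)\}$.

For small nonzero arguments $\nu\ne0$, and $\tau(t)\to1$ as $t\to0$. If the extra term vanishes, then $\tau=1$ near the origin, so the noise is Gaussian. For any other noise law, no split recovers the oracle process, and the estimate has to change.

To see what is needed, consider a statistic with covariance $\Sigma$ and derivative $\nu$ in the parameter. Suppose estimation subtracts $\Pi$ times the value of the statistic on $I_f$. The covariance on $I_l$ becomes
$$\Sigma-k_{ov}(\Pi\Sigma+\Sigma\Pi^*)+k_{ra}\Pi\Sigma\Pi^*. \tag{2.1}$$
We want $\Pi\nu=\nu$, so that the starting estimate is forgotten, and $\Pi\Sigma=\Pi\Sigma\Pi^*$. With invertible matrices, $\Pi=\nu(\nu^*\Sigma^{-1}\nu)^{-1}\nu^*\Sigma^{-1}$ does both.

For the ADCF this formula may have no meaning. If $Z_j=\pm1$ with equal probabilities, the oracle process is a random multiple of $\sin s\sin t$, whereas $\nu(s,t)=t\cos t\sin s$. Thus $\nu$ lies outside the closed range of $\Sigma$. With many parameters there is a second difficulty: $\nu$ can have arbitrarily small singular values.

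### 2.2 General framework

Let $\mathcal H$ be a separable real Hilbert space. We write $1$ for the identity and $x\otimes y$ for a rank one operator. The statistics computed on $I_f$ and $I_l$ at a parameter $\beta\in\mathbb R^p$ are $C_f(\beta),C_l(\beta)\in\mathcal H$. The model, the true value $\beta_0$ and $p$ may depend on $n$.

Choose $a=a_n\to\infty$ and $r=r_n=o(\sqrt n)$ with $r^2/a^3\to\infty$. We assume that the parameter space contains $\mathcal B_n=\{\beta:\sqrt n|\beta-\beta_0|\le r\}$.

**Assumption 1.** For each $n$, the variables $\xi_1,\dots,\xi_n$ are martingale differences in $\mathcal H$ with $E[\xi_j\otimes\xi_j]=\Sigma_n$, and $\Sigma_n\to\Sigma$ in trace norm. For every sequence of intervals $I\subset\{1,\dots,n\}$,
$$E\max_{j\le n}\|\xi_j\|^2=o(n/a^2),\qquad \Big\|\frac1n\sum_{j\in I}(\xi_j\otimes\xi_j-\Sigma_n)\Big\|=o_P(a^{-2}).$$

Let $\bar\xi_f$ and $\bar\xi_l$ be the averages of $\xi_j$ over the two splits.

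**Assumption 2.** There is a nonrandom linear map $\nu_n:\mathbb R^p\to\mathcal H$ such that, for $i=f,l$,
$$\sup_{\beta\in\mathcal B_n}\sqrt n\,\|C_i(\beta)-\bar\xi_i-\nu_n(\beta-\beta_0)\|=o_P(a^{-3}).$$

**Assumption 3.** There are estimates $\tilde\beta$, $\hat\nu$ and $\hat\Sigma\ge0$ with
$$\sqrt n|\tilde\beta-\beta_0|=o_P(ra^{-3/2}),\qquad r\|\hat\nu-\nu_n\|+\|\hat\Sigma-\Sigma_n\|=o_P(a^{-3}).$$

Operators are measured here in operator norm. No relation between $\nu_n$ and $\Sigma_n$ is assumed.

For $u\in[1,a]$, set
$$\lambda=u/a^2,\qquad \eta=ur^2/a^3, \tag{2.2}$$
and define
$$\hat\beta=\tilde\beta-\hat A\,C_f(\tilde\beta),\qquad \hat A=\eta\hat\nu^*(\eta\hat\nu\hat\nu^*+\hat\Sigma+\lambda)^{-1}. \tag{2.3}$$
Equivalently, $\hat\beta$ minimizes the quadratic function
$$\|(\hat\Sigma+\lambda)^{-1/2}\{C_f(\tilde\beta)+\hat\nu(\beta-\tilde\beta)\}\|^2+|\beta-\tilde\beta|^2/\eta .$$
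As a safeguard, we put $\hat\beta=\tilde\beta$ if the step is longer than $r/(2\sqrt n)$ or leaves the parameter space.

The common factor $u$ in (2.2) is what makes the next lemma work.

**Lemma 1.** *Let $\Sigma\ge0$ be bounded, let $\nu:\mathbb R^p\to\mathcal H$ be linear, and let $a>1$. Put $A=\eta\nu^*(\eta\nu\nu^*+\Sigma+\lambda)^{-1}$, $\Pi=\nu A$ and $K=(\|\Sigma\|+1)^{1/2}$. For all $u\in[1,a]$,*
$$\|A\nu\|\le1,\quad \|A\|\le \frac r{\sqrt a},\quad \|(1-\Pi)\nu\|\le\frac K{\sqrt\eta},\quad \|\Pi\|\le\frac K{\sqrt\lambda},\quad\|\Pi\Sigma^{1/2}\|\le K. \tag{2.4}$$
*If $\log u$ is uniform on $[0,\log a]$, then for every unit vector $x$,*
$$E\,|\langle x,(\Pi\Sigma-\Pi\Sigma\Pi^*)x\rangle|\le \frac{K^2}{\log a}+\frac K{\sqrt a}. \tag{2.5}$$

For fixed $\nu$ and $\Sigma$, let $P_0$ be the orthogonal projection onto
$$\mathcal M=\{m\in\overline{\operatorname{ran}\Sigma}:\ \Sigma^{1/2}m\in\operatorname{ran}\nu\},$$
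and put $\Delta=\Sigma^{1/2}P_0\Sigma^{1/2}$. This is the shorted operator of Anderson and Trapp (1975). It satisfies $0\le\Delta\le\Sigma$.

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(a) Let $\log u$ be uniform on $[0,\log a]$, independently of everything else. If $k_{ra}=2k_{ov}$, then*
$$\sqrt{l_n}\,C_l(\hat\beta)\xrightarrow{d}\mathcal N(0,\Sigma)\quad\text{in }\mathcal H .$$

*(b) Suppose $p$, $\nu_n=\nu$ and $\Sigma_n=\Sigma$ do not depend on $n$. For any nonrandom $u=u_n\in[1,a]$ and any split,*
$$\sqrt{l_n}\,C_l(\hat\beta)\xrightarrow{d}\mathcal N\big(0,\ \Sigma+(k_{ra}-2k_{ov})\Delta\big). \tag{2.6}$$

Formula (2.6) has the form that DF obtain in their equation (2.9) by assuming alignment.

**Remark 1.** A prescribed $u$ would not suffice in part (a). Take $\mathcal H=\mathbb R$, $\Sigma_n=1$ and $\nu_n=\eta^{-1/2}$. Then $\Pi\to1/2$, and (2.1) tends to $1/2$ for the half split.

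## 3 Asymptotics for the ACF and ADCF

Let $\psi$ map $\mathbb R$ into a separable real Hilbert space $\mathcal K$. For observed residuals $\hat Z_j(\beta)$, put $\hat\Psi_j(\beta)=\psi(\hat Z_j(\beta))$, with average $\bar\Psi_I(\beta)$ over $I$. Define
$$\hat\gamma_{I,h}(\beta)=\frac1{|I|}\sum_{j:\,j,\,j-h\in I}\{\hat\Psi_{j-h}(\beta)-\bar\Psi_I(\beta)\}\otimes\{\hat\Psi_j(\beta)-\bar\Psi_I(\beta)\}.$$
This belongs to $\mathcal K\otimes\mathcal K$, which carries the Hilbert–Schmidt norm. Write $\hat\gamma_h=\hat\gamma_{I_l,h}(\hat\beta)$.

For $\psi(z)=z$ and $\psi(z)=z^2$, the ratio $\hat\rho(h)=\hat\gamma_h/\hat\gamma_0$ is the ACF of the residuals and of their squares, respectively. For the ADCF, let $\mu_1$ be a nonzero symmetric measure with a density and $\int s^2d\mu_1<\infty$. Take
$$\psi_\mu(z)=\big(s\mapsto(\cos sz-1,\ \sin sz)\big)\in L^2(\mu_1;\mathbb R^2).$$
Expanding in sines and cosines and using symmetry gives
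$$\|\operatorname{cov}(\psi_\mu(X),\psi_\mu(Y))\|^2=\iint|\varphi_{X,Y}(s,t)-\varphi_X(s)\varphi_Y(t)|^2\,d\mu_1(s)\,d\mu_1(t).$$
Hence $\hat R(h)=\|\hat\gamma_h\|^2/\|\hat\gamma_0\|^2$ is the ADCF with weight $\mu_1\times\mu_1$. The conventions of DF for centering and end effects differ from ours by $o_P(n^{-1/2})$ in each $\hat\gamma_h$. The choice $\psi=(z,z^2,\psi_\mu)$ contains all three statistics as diagonal blocks.

We apply Section 2 with
$$C_i(\beta)=\big(h^{-1}\hat\gamma_{I_i,h}(\beta)\big)_{h\ge1}\in\mathcal H=\ell^2(\mathcal K\otimes\mathcal K).$$
For iid noise, let $U_j=\psi(Z_j)-E\psi(Z_j)$ and $V=E[U_0\otimes U_0]$. Let $V^{\otimes2}$ be the operator $x\otimes y\mapsto Vx\otimes Vy$. We use
$$\xi_j=(h^{-1}U_{j-h}\otimes U_j)_{h\ge1},\qquad \Sigma=\bigoplus_{h\ge1}h^{-2}V^{\otimes2}. \tag{3.1}$$
The estimate $\hat\Sigma$ replaces $V$ by $\hat\gamma_{I_f,0}(\tilde\beta)$. If only the first $H$ lags are of interest, the others can be dropped without changing the proofs.

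### 3.1 Models of fixed order

As in DF, let $X_j=g(Z_{-\infty:j};\beta_0)$ be causal and invertible, with iid noise and an interior parameter $\beta_0$. Let $Z_j(\beta)$ be the residual computed from $X_{-\infty:j}$, so that $Z_j(\beta_0)=Z_j$. Put $\Psi_j(\beta)=\psi(Z_j(\beta))$, and write $D$ for differentiation in $\beta$.

**Assumption 4.** On a ball $N$ about $\beta_0$, the map $\Psi_0$ is continuously differentiable, and
$$E\sup_N(\|\Psi_0\|^2+\|D\Psi_0\|^2)<\infty,\qquad \sum_{j=1}^n\sup_N\|\hat\Psi_j-\Psi_j\|=O_P(1).$$

For $\psi(z)=z$ and for $\psi_\mu$, the first condition follows from $EZ_0^2<\infty$ and Assumption 2 of DF. The second is somewhat stronger than their Assumption 3, and is the form in which they check it for ARMA models.

The next assumption serves only to make the tuning explicit.

**Assumption 5.** For some $\kappa>0$, we have $E\sup_N\|\Psi_0\|^{2+\kappa}<\infty$ and
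$$E\sup_{|\beta-\beta_0|\le s}\|D\Psi_0(\beta)-D\Psi_0(\beta_0)\|^2=O(s^\kappa)\quad(s\to0),$$
$$E\|D\Psi_0(\beta_0)-E[D\Psi_0(\beta_0)\mid Z_{-m:0}]\|^2=O(m^{-\kappa})\quad(m\to\infty).$$

Take $r=a^2$ and $u=1$. Let the columns of $\hat\nu$ be the forward difference quotients of $C_f$ at $\tilde\beta$, with step $r/(2\sqrt n)$.

**Theorem 2.** *Suppose Assumption 4 holds and $\tilde\beta-\beta_0=O_P(n^{-1/2})$. There is a sequence $a_n^*\to\infty$, depending on the model and the split, such that (2.6) holds whenever $a_n\to\infty$ and $a_n\le a_n^*$. Here $\Sigma$ is given by (3.1) and*
$$\nu v=\big(h^{-1}E[U_0\otimes D\Psi_h(\beta_0)v]\big)_{h\ge1}.$$
*If Assumption 5 also holds, one may take $a_n^*=\log n$.*

**Corollary 1.** *In the setting of Theorem 2, let $k_{ra}=2k_{ov}$. Then $\hat\gamma_0\to V$ in probability. For every $H$, the variables $\sqrt{l_n}\hat\gamma_h$, $1\le h\le H$, converge jointly to independent $G_h\sim\mathcal N(0,V^{\otimes2})$. In particular, for each component of $\psi$ with nonzero variance, the corresponding ACF or ADCF satisfies*
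$$\sqrt{l_n}\big(\hat\rho(1),\dots,\hat\rho(H)\big)\xrightarrow{d}\mathcal N_H(0,1),\qquad l_n\hat R(h)\xrightarrow{d}\frac{\|G_h\|^2}{\|V\|_{HS}^2},$$
*where $G_h$ and $V$ are restricted to that component. If $k_{ra}>2k_{ov}$, the limit of $l_n\sum_{h=1}^H\|\hat\gamma_h\|^2$ is stochastically at least as large as the oracle limit. If $k_{ra}<2k_{ov}$, it is at most as large.*

In the rest of the paper we assume $\int(1+s^4)\,d\mu_1<\infty$. This holds for the Gaussian weight used by DF, and it makes $\psi_\mu$, $\psi_\mu'$ and $\psi_\mu''$ bounded.

### 3.2 ARMA model

Consider a causal and invertible ARMA model, with $\psi=(z,\psi_\mu)$. Section A.4 shows that Assumption 4 holds if $EZ_0^2<\infty$, and that Assumption 5 holds if $E|Z_0|^{2+\delta}<\infty$ for some $\delta>0$.

In an identifiable model, the Gaussian pseudo-likelihood estimate from $I_f$ is root-$n$ consistent (Brockwell and Davis, 1991). Starting from it, the half split with $a_n=\log n$ gives the oracle ACF and ADCF limits for every nondegenerate centered noise law with $2+\delta$ moments.

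### 3.3 GARCH model

Consider a strictly stationary GARCH model with positive coefficients and $E|Z_0|^{4+\delta}<\infty$, the moment condition of DF. Section A.4 verifies Assumptions 4 and 5 for $\psi=(z,z^2,\psi_\mu)$.

In an identifiable model, the Gaussian quasi-likelihood estimate is root-$n$ consistent (Francq and Zakoïan, 2004). One step from it, with $a_n=\log n$ and the half split, gives all three oracle limits jointly.

### 3.4 Models of growing order

For each $n$, let
$$X_j=\beta_0^{\mathsf T}w_j+b_j+Z_j,\qquad \hat Z_j(\beta)=X_j-\beta^{\mathsf T}w_j .$$
The regressors $w_j\in\mathbb R^p$ are observed, and $b_j$ is an unobserved approximation error. Both are time-invariant functions of $(Z_{j-1},Z_{j-2},\dots)$. These functions and the law of the iid noise may depend on $n$. A superscript $(m)$ means that $Z_{-m}$ is replaced by an independent copy.

**Assumption 6.** We have $p=o(\sqrt n)$, $Eb_0^2=o\{1/(n\log^6n)\}$ and $EZ_0=0$. For a constant $c_0$, the eigenvalues of $E[w_0w_0^{\mathsf T}]$ lie in $[1/c_0,c_0]$, and
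$$EZ_0^2\ge1/c_0,\qquad EZ_0^4\le c_0,\qquad \max_{k\le p}\Big(\|w_{0k}\|_{L^4}+\sum_{m\ge1}\|w_{0k}-w_{0k}^{(m)}\|_{L^4}\Big)\le c_0 .$$

Take $\hat\nu=DC_f(\tilde\beta)$, draw $u$ as in Theorem 1(a), and put
$$a=\min\{\log n,\ (\sqrt n/p)^{1/8}\},\qquad r=n^{1/4}/a^2 .$$

**Theorem 3.** *Let $\psi(z)=z$ or $\psi=\psi_\mu$. Suppose Assumption 6 holds and the noise law converges weakly, and let $V$ correspond to the limit law. Let $|\tilde\beta-\beta_0|=o_P(n^{-1/4}a^{-7/2})$, which holds in particular for least squares on $I_f$. If $k_{ra}=2k_{ov}$, the oracle limits of Corollary 1 hold.*

*Example 1 (Autoregression of infinite order).* Let $X_j=\sum_{k\ge1}\pi_kX_{j-k}+Z_j$, with nondegenerate centered noise and $EZ_0^4<\infty$. Suppose $\pi_k=O(k^{-\alpha})$ for some $\alpha>3/2$, and $1-\sum\pi_kz^k\ne0$ for $|z|\le1$. Take $p=\lfloor\sqrt n/\log n\rfloor$ and $w_j=(X_{j-1},\dots,X_{j-p})^{\mathsf T}$, setting aside $p$ initial observations.

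By Wiener's lemma the moving average coefficients are absolutely summable, which gives the dependence bound. The spectral density is bounded above and away from zero, which gives the eigenvalue bounds and $Eb_0^2=O(p^{1-2\alpha})$. Thus Assumption 6 holds. The ADCF can therefore check a linear model without specifying its order or its noise law.

### 3.5 Martingale difference errors

Let $p$ be fixed and $X_j=m_j(\beta_0)+\varepsilon_j$, where the $\varepsilon_j$ are square integrable martingale differences. Let $\omega_j$ be observed, adapted and uniformly bounded elements of $\mathcal K$. All sequences are jointly stationary and ergodic. Assume that $m_j$ is predictable and continuously differentiable on a ball $N$ about $\beta_0$, with
$$E\sup_N|Dm_0|^2<\infty,\qquad\sum_{j\le n}\sup_N|\hat Z_j-(X_j-m_j)|=O_P(1).$$
These conditions follow from Assumptions 3.1–3.5 of Tao, Jiang and Shao (2026).

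For a split $I$ and $h\le|I|$, let $I(h)$ consist of its last $n_h=|I|-h+1$ indices. Define the corresponding statistic in $\ell^2(\mathcal K)$ by the components
$$\frac1{\pi h\sqrt{|I|n_h}}\sum_{j\in I(h)}\hat Z_j(\beta)\,\omega_{j-h},$$
with zero for $h>|I|$. Their test statistic is $l_n\|C_l\|^2$.

Put $\xi_j=\varepsilon_j(\omega_{j-h}/(\pi h))_{h\ge1}$ and $\Sigma=E[\xi_0\otimes\xi_0]$. Define $\hat\xi_j$ by replacing $\varepsilon_j$ with $\hat Z_j(\tilde\beta)$ and the components $h>j$ with zero. Let $\hat\Sigma$ be the average of $\hat\xi_j\otimes\hat\xi_j$ over $I_f$. Choose $r$, $u$ and $\hat\nu$ as in Section 3.1.

**Theorem 4.** *Let $\tilde\beta-\beta_0=O_P(n^{-1/2})$ and $k_{ra}=2k_{ov}$. There is a sequence $a_n^*\to\infty$ such that $\sqrt{l_n}\,C_l(\hat\beta)\xrightarrow{d}\mathcal N(0,\Sigma)$ whenever $a_n\to\infty$ and $a_n\le a_n^*$.*

This is the conclusion of their Theorem 3.1, obtained for $\hat\beta$ without their condition (8).

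## 4 Critical Values and Power

We return to iid noise and use the half split. The oracle ADCF limit depends on the noise law through the eigenvalues $v_i$ of $V$. It can be calibrated as for iid data, by the spectral method of Gretton et al. (2009), without refitting the model.

Let $\hat v_i$ be the eigenvalues of $\hat\gamma_0$, and let $N_{hik}$ be independent standard normal variables. Reject the model when $n\sum_{h=1}^H\|\hat\gamma_h\|^2$ exceeds the conditional $1-\alpha$ quantile of
$$\sum_{h=1}^H\sum_{i,k}\hat v_i\hat v_kN_{hik}^2. \tag{4.1}$$
For scalar $\psi$, this is the $\chi^2_H$ test.

**Proposition 1.**

*(a) Under the conditions of Theorem 2 with $V\ne0$, the rejection probability tends to $\alpha$. With the procedure of Section 3.4 and a least squares start, it tends to $\alpha$ along every sequence of models satisfying Assumption 6.*

*(b) Suppose the data are stationary and ergodic, $\tilde\beta\to\beta_*$ in probability, and Assumption 4 holds at $\beta_*$. If $\operatorname{cov}(\Psi_0(\beta_*),\Psi_h(\beta_*))\ne0$ for some $1\le h\le H$, the rejection probability tends to one.*

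*(c) Suppose the conditions of Theorem 1(b) hold with $\bar\xi_i+n^{-1/2}\Sigma^{1/2}\vartheta$ in place of $\bar\xi_i$ in Assumption 2. Then*
$$\sqrt n\,C_l(\hat\beta)\xrightarrow{d}\mathcal N\big(\Sigma^{1/2}(1-P_0)\vartheta,\ \Sigma\big).$$
*The mean vanishes exactly when $\Sigma^{1/2}\vartheta\in\operatorname{ran}\nu$.*

By (b), the step preserves consistency against fixed alternatives. By (c), a local departure of this form disappears only if a change of parameter would produce the same drift.

These results are asymptotic. The bound (2.5) decreases slowly, and we have not studied the choice of $a_n$ in small samples. We also do not know whether $p=o(\sqrt n)$ can be relaxed.

## Appendix A Proofs

The letter $c$ stands for finite constants that do not depend on $n$.

### A.1 Proof of Lemma 1

Write
$$\Sigma_\lambda=\Sigma+\lambda,\quad W=\eta\nu\nu^*+\Sigma_\lambda,\quad B=\sqrt\eta\,\Sigma_\lambda^{-1/2}\nu,\quad P=BB^*(1+BB^*)^{-1}.$$
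Then $0\le P\le1$ and $W=\Sigma_\lambda^{1/2}(1+BB^*)\Sigma_\lambda^{1/2}$. Consequently,
$$A=\sqrt\eta\,B^*(1+BB^*)^{-1}\Sigma_\lambda^{-1/2},\qquad A\nu=B^*(1+BB^*)^{-1}B,$$
$$\Pi=1-\Sigma_\lambda W^{-1}=\Sigma_\lambda^{1/2}P\Sigma_\lambda^{-1/2},\qquad(1-\Pi)\nu=\eta^{-1/2}\Sigma_\lambda^{1/2}(1+BB^*)^{-1}B. \tag{A.1}$$
We have $\|(1+BB^*)^{-1}B\|\le1/2$, $\lambda\le\Sigma_\lambda\le K^2$ and $\eta/\lambda=r^2/a$. These facts give (2.4).

Next define
$$S_u=\Pi\Sigma_\lambda=\Sigma_\lambda-\Sigma_\lambda W^{-1}\Sigma_\lambda=\Sigma_\lambda^{1/2}P\Sigma_\lambda^{1/2},$$
$$M_u=\lambda\Pi\Pi^*+\eta(1-\Pi)\nu\nu^*(1-\Pi)^*.$$
Then $0\le S_u\le K^2$ and $M_u\ge0$. By (A.1), the second term of $M_u$ equals $\Sigma_\lambda^{1/2}P(1-P)\Sigma_\lambda^{1/2}$, and $\Pi\Sigma_\lambda\Pi^*=\Sigma_\lambda^{1/2}P^2\Sigma_\lambda^{1/2}$. Hence $S_u=\Pi\Sigma\Pi^*+M_u$, that is,
$$\Pi\Sigma-\Pi\Sigma\Pi^*=M_u-\lambda\Pi. \tag{A.2}$$

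Since $u\,d\Sigma_\lambda/du=\lambda$ and $u\,dW/du=\eta\nu\nu^*+\lambda$,
$$u\frac{dS_u}{du}=\lambda-\lambda W^{-1}\Sigma_\lambda-\lambda\Sigma_\lambda W^{-1}+\Sigma_\lambda W^{-1}(\eta\nu\nu^*+\lambda)W^{-1}\Sigma_\lambda=M_u .$$
For a unit vector $x$ it follows that
$$E\langle x,M_ux\rangle=\frac1{\log a}\int_1^a\langle x,M_ux\rangle\frac{du}u=\frac{\langle x,(S_a-S_1)x\rangle}{\log a}\le\frac{K^2}{\log a}.$$
Together with (A.2) and $\|\lambda\Pi\|\le K\sqrt\lambda\le K/\sqrt a$, this proves (2.5). ∎

### A.2 Proof of Theorem 1

Form $W$, $P$, $\Pi$ and $\Sigma_\lambda$ from $(\nu_n,\Sigma_n)$, and form $\hat W$ and $\hat\Pi$ from $(\hat\nu,\hat\Sigma)$. The bounds (2.4) apply to both pairs, with $K=O_P(1)$. We also use $\lambda\ge a^{-2}$ and $r^2/a^3\le\eta\le r^2/a^2$.

*Step 1: linearization.* Put $\delta=\sqrt n(\tilde\beta-\beta_0)$ and $y=\sqrt n\,\bar\xi_f=O_P(1)$. Assumptions 2 and 3 give
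$$\sqrt n\,C_f(\tilde\beta)=y+\hat\nu\delta+e,\qquad\|e\|=o_P(a^{-3}).$$
By (2.4), $\sqrt n$ times the length of the step is at most $|\delta|+ra^{-1/2}\|y+e\|=o_P(r)$. With probability tending to one, the safeguard is therefore inactive and $\hat\beta\in\mathcal B_n$. For $\hat\delta=\sqrt n(\hat\beta-\beta_0)$,
$$\nu_n\hat\delta=\hat\nu\hat\delta+o_P(1)=(1-\hat\Pi)\hat\nu\delta-\hat\Pi e-\hat\Pi y+o_P(1)=-\hat\Pi y+o_P(1),$$
because $|\delta|/\sqrt\eta$ and $\|e\|/\sqrt\lambda$ are $o_P(1)$.

The identity $W^{-1}-\hat W^{-1}=W^{-1}(\hat W-W)\hat W^{-1}$ yields
$$\hat\Pi-\Pi=-\Pi(\hat\Sigma-\Sigma_n)\hat W^{-1}+(1-\Pi)(\hat\nu-\nu_n)\hat A+\eta(1-\Pi)\nu_n(\hat\nu-\nu_n)^*\hat W^{-1}.$$
Since $\|\hat W^{-1}\|\le a^2$, the three terms have norms at most
$$ca^3\|\hat\Sigma-\Sigma_n\|,\qquad ca^{1/2}r\|\hat\nu-\nu_n\|,\qquad car\|\hat\nu-\nu_n\|.$$
Each is $o_P(1)$. Assumption 2 on $I_l$ now gives
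$$\sqrt{l_n}\,C_l(\hat\beta)=Y_n+o_P(1),\qquad Y_n=\sqrt{l_n}(\bar\xi_l-\Pi\bar\xi_f). \tag{A.3}$$

*Step 2: linear functionals.* Adjoin $u$ to the initial $\sigma$-field. For $x\in\mathcal H$, we have $\langle x,Y_n\rangle=\sum_j\langle x_j,\xi_j\rangle$, where
$$x_j=l_n^{-1/2}\mathbb 1\{j\in I_l\}\,x-l_n^{1/2}f_n^{-1}\mathbb 1\{j\in I_f\}\,\Pi^*x .$$
The vectors $x_j$ are constant on each of at most three intervals, and $\|x_j\|^2\le ca^2/n$. By Assumption 1 and the last bound in (2.4), $E\max_j\langle x_j,\xi_j\rangle^2\to0$ and
$$\sum_j\langle x_j,\xi_j\rangle^2=\langle x,\Sigma x\rangle-2k_{ov}\langle x,\Pi\Sigma_nx\rangle+k_{ra}\langle x,\Pi\Sigma_n\Pi^*x\rangle+o_P(1). \tag{A.4}$$
Whenever (A.4) converges in probability to a constant $s^2$, the martingale central limit theorem gives $\langle x,Y_n\rangle\xrightarrow{d}\mathcal N(0,s^2)$ (Hall and Heyde, 1980, Theorem 3.2). In part (a), the bound (2.5) gives $s^2=\langle x,\Sigma x\rangle$.

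*Step 3: tightness.* Let $Q_m$ project onto the orthogonal complement of the first $m$ vectors of a fixed orthonormal basis. Put $t_{mn}=\operatorname{tr}(Q_m\Sigma_nQ_m)$. Convergence in trace norm implies $\lim_m\limsup_nt_{mn}=0$.

Let $J_\lambda=\Sigma_\lambda^{-1/2}\Sigma_n^{1/2}$, so that $\Pi\Sigma_n^{1/2}=\Sigma_\lambda^{1/2}PJ_\lambda$. Since $\|PJ_\lambda\|\le1$ and $\|\Sigma_\lambda^{1/2}-\Sigma_n^{1/2}\|\le\sqrt\lambda$,
$$\|Q_m\Pi\Sigma_n^{1/2}\|_{HS}\le t_{mn}^{1/2}+\{\operatorname{tr}(\lambda J_\lambda^2)\}^{1/2}\le t_{mn}^{1/2}+(m\lambda+t_{mn})^{1/2}.$$
The last inequality uses $\lambda J_\lambda^2\le\lambda$ and $\lambda J_\lambda^2\le\Sigma_n$. Orthogonality of the martingale differences then gives
$$E\|Q_mY_n\|^2\le c(t_{mn}+m/a).$$
Thus the convergence of linear functionals in Step 2 implies weak convergence in $\mathcal H$. This proves (a).

*Step 4: the covariance in part (b).* Now $\nu$ and $\Sigma$ are fixed, $\lambda\to0$ and $\eta\to\infty$. We show that $T_n=\Pi\Sigma^{1/2}$ converges strongly to $\Sigma^{1/2}P_0$.

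The operators $J_\lambda$ converge strongly to the projection $J$ onto $\overline{\operatorname{ran}\Sigma}$. Fix $y\in\mathcal H$, and take any subsequence along which the bounded vectors $PJ_\lambda y$ converge weakly, say to $z$. Since $\Sigma_\lambda^{1/2}$ converges in norm to the compact operator $\Sigma^{1/2}$, we get $T_ny\to\Sigma^{1/2}z$. Each $T_ny$ lies in the closed space $\operatorname{ran}\nu$, so $Jz\in\mathcal M$.

Let $m\in\mathcal M$, with $\Sigma^{1/2}m=\nu v$. Then
$$(1-P)J_\lambda m=\eta^{-1/2}(1+BB^*)^{-1}Bv\to0 .$$
Therefore
$$\langle y-Jz,m\rangle=\lim\langle(1-P)J_\lambda y,J_\lambda m\rangle=0 .$$
It follows that $Jz=P_0y$. The limit does not depend on the subsequence, so
$$T_ny\to\Sigma^{1/2}P_0y. \tag{A.5}$$

In particular, $\langle x,\Pi\Sigma x\rangle\to\langle x,\Delta x\rangle$. Also $T_n^*x$ converges weakly to $P_0\Sigma^{1/2}x$, so
$$\liminf\langle x,\Pi\Sigma\Pi^*x\rangle=\liminf\|T_n^*x\|^2\ge\langle x,\Delta x\rangle .$$
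The matching upper bound follows from (A.2), since $M_u\ge0$ and $\|\lambda\Pi\|\to0$. Substituting both limits into (A.4) proves (b). ∎

### A.3 Proof of Theorem 2 and Corollary 1

*Preliminary bounds.* Fix a split $I$, with statistic $C_I$ and average $\bar\xi_I$. Put $\|y\|_q=(|I|^{-1}\sum_{j\in I}\|y_j\|^q)^{1/q}$, with the maximum for $q=\infty$. Define
$$\mathsf c_h(y,y')=\frac1{|I|}\sum_{j,\,j-h\in I}(y_{j-h}-\bar y)\otimes(y'_j-\bar y'),\qquad\mathsf c=(h^{-1}\mathsf c_h)_{h\ge1}.$$
Let $\mathsf c_h^\circ$ be the version without centering. Uniformly in $h$, and hence also for $\mathsf c$,
$$\|\mathsf c_h(y,y')\|\le c\min\{\|y\|_2\|y'\|_2,\ \|y\|_1\|y'\|_\infty,\ \|y\|_\infty\|y'\|_1\}. \tag{A.6}$$

By Doob's inequality, the largest norm of a sum of the $U_j$ over a subinterval of $I$ is $O_P(\sqrt n)$. Thus
$$\sup_h\big\{\|(\mathsf c_h-\mathsf c_h^\circ)(U,y)\|+\|(\mathsf c_h-\mathsf c_h^\circ)(y,U)\|\big\}\le O_P(n^{-1/2})\|y\|_1, \tag{A.7}$$
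with a factor that does not depend on $y$. For $y=U$ the same argument gives $O_P(n^{-1})$.

The sum in $\mathsf c_h^\circ(U,U)$ omits $\min(h,|I|)$ of the orthogonal terms $U_{j-h}\otimes U_j$, $j\in I$. Since $\sum_hh^{-2}\min(h,n)=O(\log n)$,
$$\sqrt n\,\|\mathsf c(U,U)-\bar\xi_I\|=O_P\big(\sqrt{\log n/n}\big). \tag{A.8}$$

We also need a rate in the ergodic theorem. Let $\zeta_j$ be a stationary Hilbert space valued function of $Z_{-\infty:j}$, with $\|\zeta_0\|_{L^q}\le c$ for some $q\in(1,2]$. Suppose $\zeta_0$ is within $\epsilon$ in $L^1$ of a function of $Z_{-m:0}$, where $1\le m\le n$. For every interval $I'$ of length at most $n$,
$$E\Big\|\frac1n\sum_{j\in I'}(\zeta_j-E\zeta_j)\Big\|\le2\epsilon+c(m/n)^{1-1/q}. \tag{A.9}$$
To see this, replace $\zeta_j$ by $E[\zeta_j\mid Z_{j-m:j}]$ and split the sum into $m+1$ sums of independent terms. For independent centered terms, symmetrization gives $E\|\sum Y_j\|^q\le2^q\sum E\|Y_j\|^q$, and (A.9) follows.

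*Five error terms.* Put $\tilde C_I(\beta)=\mathsf c(\Psi(\beta),\Psi(\beta))$ and $N_n=\{\beta:|\beta-\beta_0|\le n^{-1/4}\}$. Consider
$$e_1=\sqrt n\sup_N\|C_I-\tilde C_I\|,\qquad e_2=\sqrt n\|\tilde C_I(\beta_0)-\bar\xi_I\|,$$
$$e_3=\sup_{N_n}\|D\tilde C_I-\nu\|,\qquad e_4=\sup_{N_n}\|\hat\gamma_{I,0}-V\|,$$
$$e_5=\frac1nE\max_{j\le n}\|\xi_j\|^2+\max_{I'}E\Big\|\frac1n\sum_{j\in I'}(\xi_j\otimes\xi_j-\Sigma)\Big\|.$$
We show that each is $o_P(1)$. Under Assumption 5 we show that each is $O_P(n^{-\epsilon})$ for some $\epsilon>0$, which we call a polynomial rate.

By (A.6) and Assumption 4,
$$e_1\le O_P(n^{-1/2})\Big(1+\max_{j\le n}\sup_N\|\Psi_j\|\Big).$$
The maximum is $o_P(\sqrt n)$, and under Assumption 5 it is $O_P(n^{1/(2+\kappa)})$. The term $e_2$ is covered by (A.8).

For $e_3$, use $D\tilde C_I\,v=\mathsf c(D\Psi v,\Psi)+\mathsf c(\Psi,D\Psi v)$. By (A.6), its variation over $N_n$ is $O_P(n^{-1/4}+s_n)$, where
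$$s_n^2=E\sup_{N_n}\|D\Psi_0-D\Psi_0(\beta_0)\|^2 .$$
Dominated convergence gives $s_n\to0$, and Assumption 5 gives a polynomial rate.

At $\beta_0$, let $Y_j$ be a column of $D\Psi_j(\beta_0)$. Causality gives $E[Y_0\otimes U_h]=0$. By (A.7), it remains to bound $(\sum_hh^{-2}d_h^2)^{1/2}$, where
$$d_h=\|\mathsf c_h^\circ(U,Y)+\mathsf c_h^\circ(Y,U)-E[U_0\otimes Y_h]\|.$$
The Cauchy–Schwarz inequality gives $\sup_hd_h=O_P(1)$. For any $L$, therefore,
$$\Big(\sum_hh^{-2}d_h^2\Big)^{1/2}\le\sum_{h\le L}d_h+L^{-1/2}O_P(1).$$
Each $d_h$ is $o_P(1)$ by the ergodic theorem, so $e_3=o_P(1)$. Under Assumption 5, apply (A.9) with $m=\lfloor\sqrt n\rfloor$ and $1/q=1/2+1/(2+\kappa)$. This gives $Ed_h=O(n^{-\epsilon})$ uniformly in $h\le\sqrt n/2$, for some $\epsilon\in(0,1/2)$. The choice $L=\lfloor n^{\epsilon/2}\rfloor$ yields a polynomial rate.

For $e_4$, Assumption 4 gives
$$\sup_{N_n}\|\hat\Psi(\beta)-\Psi(\beta_0)\|_2=O_P(n^{-1/4}). \tag{A.10}$$
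Now apply (A.6), together with the law of large numbers or (A.9) for $U_j\otimes U_j$.

Stationarity, $E\|\xi_0\|^2<\infty$ and the mean ergodic theorem give $e_5\to0$. For the rate, note that $\|\xi_0\|^2=\|U_0\|^2\sum_hh^{-2}\|U_{-h}\|^2$ is a product of independent factors. Under Assumption 5 we thus have $E\|\xi_0\|^{2+\kappa}<\infty$, which handles the maximum. Deleting the lags above $m$ changes $\xi_0$ by $O(m^{-1/2})$ in $L^2$, so (A.9) handles the average.

*Conclusion.* Let $e$ be the sum of the five terms over both splits. Since $e=o_P(1)$, there is $a_n^*\to\infty$ with $a_n^*\le n^{1/8}$ and $(a_n^*)^5e=o_P(1)$. Under Assumption 5, $a_n^*=\log n$ has these properties for large $n$.

Let $a\le a_n^*$ and $r=a^2$. Then $\mathcal B_n\subset N_n$, and the supremum in Assumption 2 is at most $e_1+e_2+re_3=o_P(a^{-3})$. With probability tending to one, all points used in the difference quotients lie in $\mathcal B_n$. Subtracting the expansions at these points gives $r\|\hat\nu-\nu\|=o_P(a^{-3})$.

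The bound on $e_4$ controls $\hat\Sigma$, and the bound on $e_5$ gives Assumption 1. The condition on $\tilde\beta$ holds because $ra^{-3/2}\to\infty$. Theorem 1(b) now proves Theorem 2.

The limits in Corollary 1 follow by taking coordinates and using $e_4=o_P(1)$. For the ordering, $\Delta\ge0$ shows that one of the two Gaussian limits is distributed as the other plus an independent centered Gaussian variable. Such an addition cannot increase the probability of a closed symmetric convex set (Anderson, 1955). ∎

### A.4 Proof of Assumptions 4 and 5 for ARMA and GARCH Models

*ARMA.* On a small ball $N$, the residual $Z_0(\beta)$ and its first two derivatives are linear filters of the noise, with coefficients bounded by $c\rho^k$ for some $\rho<1$. They are therefore bounded by $\Lambda=c\sum_{k\ge0}\rho^k|Z_{-k}|$. Likewise, $E\sup_N|\hat Z_j(\beta)-Z_j(\beta)|\le c\rho^j$. As $\psi'$ is bounded, Assumption 4 follows.

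The derivative $\psi'$ is also Lipschitz. For $|\beta-\beta_0|\le s$ and $0<\kappa\le1$,
$$\|D\Psi_0(\beta)-D\Psi_0(\beta_0)\|\le cs^\kappa\Lambda^{1+\kappa}+cs\Lambda .$$
Take $2\kappa\le\delta$. The first two parts of Assumption 5 follow, and truncating the filter $DZ_0(\beta_0)$ gives the third.

*GARCH.* Here $Z_j(\beta)=Z_j\sigma_j(\beta_0)/\sigma_j(\beta)$. We use the following facts from Berkes, Horváth and Kokoszka (2003) and Francq and Zakoïan (2004).

1. For some $s\in(0,1)$, $E|X_0|^{2s}<\infty$. The norm of a product of $m$ coefficient matrices in the state recursion has $s$th moment $O(\rho^m)$, with $\rho<1$.
2. Near $\beta_0$, the ARCH($\infty$) coefficients and their gradients are uniformly $O(\rho^k)$. The variance $\sigma_j^2(\beta)$ and its truncated version are bounded away from zero.
3. For each $d<\infty$ there is a ball $N$ on which the suprema of $\sigma_0^2(\beta_0)/\sigma_0^2(\beta)$ and $\|D^i\sigma_0^2(\beta)\|/\sigma_0^2(\beta)$, $i=1,2$, have finite $d$th moments.

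Since $\psi''$ is bounded, fact 3 and the chain rule give
$$\sup_N\|D^i\Psi_0\|\le(1+Z_0^2)\Lambda\qquad(i=0,1,2),$$
where $\Lambda$ is independent of $Z_0$ and has any prescribed moment for $N$ small enough. This proves the moment and continuity conditions. By fact 2,
$$\sup_N\|\hat\Psi_j-\Psi_j\|\le c\rho^j(1+X_j^2)\sum_{k\ge0}\rho^kX_{-k}^2,$$
which is almost surely summable by fact 1.

Finally, $D\Psi_0(\beta_0)=-\tfrac12\psi'(Z_0)Z_0\,D\log\sigma_0^2(\beta_0)$. Replace all $Z_j$ with $j<-m$ by independent copies. By facts 1 and 2, the changes in $\sigma_0^2$ and $D\sigma_0^2$ have geometrically small $s$th moments. The lower bound on $\sigma_0^2$, fact 3 and the Cauchy–Schwarz inequality give the same conclusion for the $(s/2)$th moment of the change in $D\log\sigma_0^2$. That change is bounded in $L^4$, so by interpolation it is geometrically small in $L^2$. It is independent of $Z_0$, and the last part of Assumption 5 follows. ∎

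### A.5 Proof of Theorem 3

Couple the noise laws so that they converge almost surely. The fourth moment bound gives convergence in $L^2$. Since $\psi$ is Lipschitz, the covariances $V_n$ of $\psi(Z_0)$, and hence the $\Sigma_n$, converge in trace norm. Also $E\|U_0\|^4\le c$. Thus (A.7), (A.8) and the polynomial bound on $e_5$ hold with constants free of $n$. This gives Assumption 1.

For a stationary square integrable function $\zeta_j$ of $Z_{-\infty:j}$, we use the inequality of Wu (2005),
$$\Big\|\sum_{j\in I'}(\zeta_j-E\zeta_j)\Big\|_{L^2}\le|I'|^{1/2}\sum_{m\ge0}\|\zeta_0-\zeta_0^{(m)}\|_{L^2}. \tag{A.11}$$
It holds for Hilbert space valued variables as well. Indeed, $\zeta_j-E\zeta_j$ is the sum over $m$ of $E[\zeta_j\mid Z_{-\infty:j-m}]-E[\zeta_j\mid Z_{-\infty:j-m-1}]$. For fixed $m$ these terms are orthogonal in $j$, and each has norm at most $\|\zeta_0-\zeta_0^{(m)}\|_{L^2}$.

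Apply (A.11) to the entries of $w_jw_j^{\mathsf T}$. On each split, the sample Gram matrix is within $O_P(p/\sqrt n)=o_P(1)$ of its mean in Frobenius norm. Hence
$$\sup_{|v|=1}\|w^{\mathsf T}v\|_2=O_P(1),$$
and the inverse Gram matrix has norm $O_P(1)$. The least squares error is then $O_P(\sqrt{p/n}+\|b\|_2)=O_P(\sqrt{p/n})$. Since $pa^7/\sqrt n\le1/a$, least squares has the rate stated in the theorem. That rate is the first condition of Assumption 3.

Write $\hat Z_j(\beta)=Z_j+d_j$, where $d_j=b_j-w_j^{\mathsf T}(\beta-\beta_0)$. Uniformly on $\mathcal B_n$,
$$\|\hat\Psi(\beta)-\psi(Z)\|_2\le c\|d\|_2=O_P(r/\sqrt n). \tag{A.12}$$
Let $Y_jv=-\psi'(Z_j)w_j^{\mathsf T}v$ and $F_Iv=\mathsf c(Yv,U)+\mathsf c(U,Yv)$. If $\psi(z)=z$, then $D\hat\Psi(\beta)v=Yv$. If $\psi=\psi_\mu$, then $\hat\Psi$ is bounded and
$$\|D\hat\Psi(\beta)v-Yv\|_1\le c\|d\|_2\|w^{\mathsf T}v\|_2 .$$
In both cases, (A.6) and (A.12) give
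$$\sup_{\mathcal B_n}\|DC_I-F_I\|=O_P(r/\sqrt n).$$

Define $\nu_nv=(h^{-1}E[U_0\otimes Y_hv])_{h\ge1}$. We bound $F_I-\nu_n$ column by column in Hilbert–Schmidt norm. There are three contributions.

- By (A.7), centering contributes $O_P(\sqrt{p/n})$ in total.
- By (A.11) and Assumption 6, each uncentered average has variance at most $c/n$, uniformly in the lag and the column.
- The omitted end terms change each mean by at most $c\min(h/n,1)$, and $\sum_hh^{-2}\min(h/n,1)^2=O(1/n)$.

Consequently $\|F_I-\nu_n\|=O_P(\sqrt{p/n})$, and
$$r\sup_{\mathcal B_n}\|DC_I-\nu_n\|=O_P\big(r^2/\sqrt n+r\sqrt{p/n}\big)=O_P(a^{-4}). \tag{A.13}$$
At $\beta_0$, (A.6) and (A.8) give
$$\sqrt n\,\|C_I(\beta_0)-\bar\xi_I\|=O_P\big(\sqrt n\,\|b\|_2+\sqrt{\log n/n}\big)=o_P(a^{-3}).$$

Integrating the derivative along segments now proves Assumption 2, and (A.13) also controls $\hat\nu$. By (A.6) and (A.12), $\sup_{\mathcal B_n}\|\hat\gamma_{I,0}-V_n\|=O_P(n^{-1/4})$. This controls both $\hat\Sigma$ and the denominators. The limit noise law is nondegenerate and $\psi$ is injective, so $V\ne0$. Theorem 1(a) completes the proof. ∎

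### A.6 Proof of Theorem 4

Let $\tilde C_I$ be the statistic computed from the residuals $X_j-m_j(\beta)$. We check that the analogues of $e_1,\dots,e_5$ are $o_P(1)$.

The truncation condition gives $e_1^2\le O_P(1)\sum_{h\le|I|}h^{-2}n_h^{-1}=o_P(1)$.

By orthogonality, component $h$ of $\sqrt n\{\tilde C_I(\beta_0)-\bar\xi_I\}$ has second moment at most $c/h^2$. This moment tends to zero for each fixed $h$, so $e_2=o_P(1)$.

By the Cauchy–Schwarz inequality, component $h$ of $D\tilde C_I$ has norm at most $O_P(1)/h$, uniformly in $h$ and on $N$. For fixed $h$, the ergodic theorem and dominated convergence show that it converges uniformly on $N_n$ to $-E[\omega_{-h}Dm_0(\beta_0)]/(\pi h)$. Taking these limits as the components of $\nu$ gives $e_3=o_P(1)$.

As before, $e_5\to0$. Finally,
$$\frac1{f_n}\sum_{j\in I_f}\|\hat\xi_j-\xi_j\|^2\le\frac c{f_n}\sum_{j\in I_f}\Big[\{\hat Z_j(\tilde\beta)-\varepsilon_j\}^2+\frac{\varepsilon_j^2}j\Big]=o_P(1),$$
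uniformly over $\tilde\beta\in N_n$. Hence $\|\hat\Sigma-\Sigma\|=o_P(1)$ uniformly there, which takes the place of $e_4$. The concluding argument of Section A.3 now applies. ∎

### A.7 Proof of Proposition 1

(a) We have $\hat\gamma_0\to V$ in probability. By (A.10) or (A.12), also $\operatorname{tr}\hat\gamma_0\to\operatorname{tr}V$. Each ordered eigenvalue converges, as does their sum. Scheffé's lemma, applied along almost surely convergent subsequences, gives $\sum_i|\hat v_i-v_i|=o_P(1)$.

The variable (4.1) therefore differs from $\sum_{h\le H}\sum_{i,k}v_iv_kN_{hik}^2$ by a quantity whose conditional absolute mean is $o_P(1)$. The latter sum has the law of $\sum_{h\le H}\|G_h\|^2$. Its distribution function is continuous and strictly increasing on $(0,\infty)$. Thus the critical value converges to the correct quantile.

Under Assumption 6 the noise laws are tight. Every subsequence has a further subsequence to which Theorem 3 applies, so no convergence of the laws is needed.

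(b) The safeguard gives $|\hat\beta-\tilde\beta|\le r/(2\sqrt n)\to0$. By Assumption 4, (A.6) and the ergodic theorem, $\hat\gamma_h$ converges to the stated covariance. The statistic therefore diverges. The critical value is $O_P(1)$, because (4.1) has conditional mean $H(\operatorname{tr}\hat\gamma_0)^2=O_P(1)$.

(c) Step 1 of Section A.2 is unchanged, except that (A.3) gains the term $(1-\Pi)\Sigma^{1/2}\vartheta$. By (A.5), this tends to $\Sigma^{1/2}(1-P_0)\vartheta$. The limit vanishes exactly when $J\vartheta\in\mathcal M$, that is, when $\Sigma^{1/2}\vartheta\in\operatorname{ran}\nu$. ∎
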